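# Compressible Structure from Motion with Too Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressible Structure from Motion (SfM) explains each image as a view of a combination of $K$ atoms from an unknown dictionary of 3D shapes. Existing guarantees assume that $K$ is known, but in practice it is guessed. We ask what an exact fit can get wrong when the guess $K'$ is too large, and find three sharp thresholds. They hold for generic views of any dictionary satisfying the block spark condition, apart from a number of frames that does not grow with the data. The shapes are correct if $K'<K+2$. The cameras are correct, up to signs and one orthogonal matrix per fitted support, if $K'<2K$. A fit made of flat shapes exists exactly when $K'\ge 3K$. Between the first two thresholds we determine the worst case exactly: depth errors spanning $r$ dimensions cost $\lceil 2r/3\rceil+\lceil(\sqrt{8r+1}-1)/2\rceil$ surplus atoms.

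## 1. Introduction

A weak perspective image says nothing about the depths of its points. In non-rigid SfM, depth is recovered because a wrong choice would make the set of shapes more expensive to describe. Low-rank methods measure this expense by the dimension of one subspace [4, 5]. Kong and Lucey [9] measure it by the number $K$ of dictionary atoms used in each frame.

How much more expensive is a wrong choice? The answer matters because the images do not come labelled with $K$. In [9] the sparsity level is chosen by the user, and the low-rank baseline is run at every rank. A level that is too small shows itself through reprojection error. A level that is too large does not. It also makes the dictionary non-unique, so an argument that first identifies the dictionary cannot begin. We show that the cameras and most of the structure nevertheless remain determined over a wide range.

**Contributions:**

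- We prove that a fit with fewer than $2K$ atoms per frame has the true cameras, up to signs and a change of world coordinates on each fitted support. The fitted dictionary is arbitrary, and the bound $2K$ is sharp.
- We find the exact number of surplus atoms needed for depth errors of each dimension. One surplus atom is harmless. The errors lie in a subspace that can be computed from the fit, without ground truth.
- We show that every structure has a flat counterpart with the same images and three times as many atoms per frame, and that the factor three is optimal.

## 2. Background

A *camera* is a matrix $M\in\mathbb R^{2\times3}$ with $MM^T=I_2$. Weak perspective scales are absorbed into the shapes. The cameras form a connected analytic 3-manifold $\mathbb M$. The *viewing direction* $\nu(M)$ is the cross product of the rows of $M$.

**Compressible SfM:** Fix $K\ge2$ and atoms $B_1,\dots,B_L\in\mathbb R^{3\times P}$. Frame $f\in\{1,\dots,F\}$ has a support $I_f$ of size $K$, a code $c_f\in\mathbb R^K$ and a camera $M_f$. Its shape and image are

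$$S_f=\sum_{j\in I_f}c_{fj}B_j,\qquad W_f=M_fS_f. \tag{1}$$

We write $\nu_f=\nu(M_f)$ and $A_I=\operatorname{span}\{B_j:j\in I\}$. When $I$ is fixed, $S(c)$ is the shape with code $c$.

We assume the block spark condition of [9]: the rows of any $2K$ or fewer atoms are linearly independent. In particular, $m$ independent elements of $A_I$ have $3m$ independent rows. The supports $I_f$ are arbitrary, and $L=K$ gives low-rank SfM. A statement holds *generically* if it holds for all $(c_f,M_f)_{f\le F}$ outside a set of measure zero.

**Definition 1.** *A $(K',L')$-fit consists of atoms $\hat B_1,\dots,\hat B_{L'}\in\mathbb R^{3\times P}$ and, for each frame, a support $J_f$ with $|J_f|\le K'$, a camera $\hat M_f$ and a shape $\hat S_f$ such that*

$$\hat M_f\hat S_f=W_f,\qquad \hat S_f\in V_{J_f}:=\operatorname{span}\{\hat B_j:j\in J_f\}.$$

The fit may depend on the data in any way. Its atoms need not satisfy a spark condition.

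**Semialgebraic sets:** We use the following standard facts [3]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Their dimensions obey the usual fibre inequalities, and a semialgebraic set with empty interior has lower dimension and measure zero. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open subset.

## 3. Related Work

**Known model size:** Xiao *et al.* [15] showed that orthonormality does not determine the shape basis. Akhter *et al.* [1] showed that this ambiguity does not affect the shapes, and Dai *et al.* [5] gave a practical algorithm without further priors. Kong and Lucey [9] treated sparse codes by adapting the dictionary uniqueness theorem of Hillar and Sommer [8]. These uniqueness results concern $K'=K$.

**Rank under wrong cameras:** The closest result we know in SfM is due to Deng *et al.* [6], who argue that rotating the true shapes by frame-dependent rotations raises their rank. There each shape stays congruent to the truth. A fit may also move every point along its viewing ray, and this freedom is the main difficulty here. Park *et al.* [11] study reconstructibility when the cameras and a trajectory basis are given.

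**Oversized dictionaries:** For fully observed signals, Garfinkle and Hillar [7] recover atoms when the dictionary size is overestimated at the correct sparsity. Peng *et al.* [12] show, under richness and restricted isometry assumptions, that a smaller dictionary must use at least $2K$ atoms on some signal. Neither setting has cameras or a hidden coordinate.

## 4. Uniqueness of the Cameras

A subspace of shapes can reproduce almost every view of a shape that it does not contain. We first make this precise.

**Saturation:** For a subspace $V\subseteq\mathbb R^{3\times P}$, let $\rho=\max_{N\in\mathbb M}\dim NV$. Call $N$, and its viewing direction, *regular* if it attains the maximum. Regular cameras form a dense open set. Define

$$\bar V=\{S: NS\in NV\text{ for every regular }N\}.$$

Then $N\bar V=NV$ for regular $N$. Moreover,

$$NS\in NV\text{ for all $N$ in a nonempty open set}\ \Longrightarrow\ S\in\bar V. \tag{2}$$

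Indeed, the minors expressing $\dim N(V+\mathbb RS)\le\rho$ then vanish on an open set, hence on all of $\mathbb M$.

**Definition 2.** *For regular $\nu$ let $Z_\nu=\{z\in\mathbb R^P:\nu z^T\in\bar V\}$. The ambiguity space $Z(V)$ is the sum of these spaces.*

Each $Z_\nu$ has dimension $\kappa=\dim\bar V-\rho$. Both $\bar V$ and $Z(V)$ are obtained from $V$ by linear algebra.

**Theorem 1.** *Generically, every $(K',L')$-fit with $K'<2K$ has the following property. There are a set $E$ of at most $3PL'$ frames and matrices $Q_J\in O(3)$ such that, for each $f\notin E$,*

$$\hat M_f=\epsilon_fM_fQ_{J_f}^T,\qquad \hat S_f=\epsilon_fQ_{J_f}\big(S_f+\nu_fz_f^T\big), \tag{3}$$

*where $\epsilon_f=\pm1$ and $z_f\in Z(V_{J_f})$. Further, $Q_{J_f}=\pm Q_{J_g}$ whenever $f,g\notin E$ and $|J_f\cup J_g|<2K$.*

The proof is in the supplementary material below. The vector $z_f$ lists the depth errors of the $P$ points, and $\epsilon_f$ is the unavoidable sign ambiguity noted in [9]. In a low-rank fit, where $L'=K'$, a single matrix $Q$ serves all frames outside $E$.

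**Why exceptional frames?** A fit can spend a private atom on one frame and give that frame any depths. So some exceptions are necessary. Their number is bounded independently of $F$ by a parameter count of the kind used by Sontag [13].

**Lemma 1.** *Let $X=\mathbb R^K\times\mathbb M$. For each frame let $\mathcal B_f\subseteq\mathbb R^D\times X$ be semialgebraic, and suppose each of its fibres over $\mathbb R^D$ has empty interior. Then for almost all $(x_f)\in X^F$, every $\theta\in\mathbb R^D$ satisfies $(\theta,x_f)\in\mathcal B_f$ for at most $D$ frames.*

*Proof.* Fix $D+1$ frames. The tuples $(\theta,(x_f))$ with $(\theta,x_f)\in\mathcal B_f$ for all of them form a set of dimension at most $D+(D+1)(\dim X-1)$. This is less than $\dim X^{D+1}$, so its projection to $X^{D+1}$ is null. ∎

**Why $2K$?** Let all frames have support $I$, and take an orthogonal $Q\ne\pm I_3$. The space $A_I+QA_I$ is spanned by $2K$ atoms, which we use as the fitted support of every frame. Explain half of the frames by $(M_f,S_f)$ and the rest by $(M_fQ^T,QS_f)$. For large $F$, no single $Q_J$ satisfies (3). Thus Theorem 1 fails at $K'=2K$.

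## 5. Structure Recovery with Surplus Atoms

It remains to determine how large the ambiguity space can be. Let $t(r)$ be the least integer $t\ge0$ with $t(t+1)/2\ge r$, and put

$$\varphi(r)=r-\lfloor r/3\rfloor+t(r)=\Big\lceil\frac{2r}3\Big\rceil+\Big\lceil\frac{\sqrt{8r+1}-1}2\Big\rceil .$$

| Error dimension $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| Surplus atoms $\varphi(r)$ | 0 | 2 | 4 | 4 | 6 | 7 | 7 | 9 | 10 | 10 |

Two extra atoms let one point slide in a plane, which is enough to falsify its depth. One might therefore expect a cost of two atoms per dimension, but there are cheaper errors. If the support is $\{1,\dots,K\}$, replace $B_1$ in frame $f$ by $(I_3-3\nu_f\nu_f^T)B_1$. The image does not change. Traceless symmetric matrices form a 5-dimensional space, so four surplus atoms produce three dimensions of error.

**Theorem 2.** *In Theorem 1, every $f\notin E$ satisfies*

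$$\varphi\big(\dim Z(V_{J_f})\big)\le |J_f|-K .$$

*In particular, if $K'\le K+1$, then $\hat S_f=\epsilon_fQ_{J_f}S_f$ for every $f\notin E$, whatever the dictionary size $L'$.*

We need a two-variable form of Macaulay's growth bound [10], which has a short direct proof.

**Lemma 2.** *Let $\Lambda\subset\mathbb N^2$ be finite and nonempty, and let $\Lambda^+=\Lambda+\{(0,0),(1,0),(0,1)\}$. Then $|\Lambda^+|\ge|\Lambda|+t(|\Lambda|)+1$.*

*Proof.* Let $a_y$ and $a_y^+$ be the sizes of row $y$ in $\Lambda$ and $\Lambda^+$, and let $b=\sum_y(a_y^+-a_y)$. Each term is nonnegative, and is positive when $a_y>0$. Also $a_y^+\ge a_{y-1}$.

Let $y_i$ be the $i$-th lowest nonempty row. The rows up to $y_i$ contribute at least $i$ to $b$. The higher rows contribute at least $\sum_{y>y_i}(a_{y-1}-a_y)=a_{y_i}$. Hence $a_{y_i}\le b-i$, and summing gives $|\Lambda|\le b(b-1)/2$. ∎

*Proof of Theorem 2.* Write $V=V_{J_f}$, $A=A_{I_f}$, $Z=Z(V)$ and $r=\dim Z$. The proof of Theorem 1 gives an orthogonal $Q$ with $QA\subseteq\bar V$. Let

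$$V_0=\operatorname{span}\{\nu z^T:\nu\text{ regular},\ z\in Z_\nu\}\subseteq\bar V .$$

We claim that

$$\dim V_0\ge r+t(r)+\kappa. \tag{4}$$

This is trivial if $\kappa=0$, since then $r=0$. Otherwise, parametrize directions by $\nu\propto(p,q,1)^T$. The space $Z_\nu$ is the solution space of a linear system with polynomial coefficients. So there is a $P\times\kappa$ polynomial matrix $Y(p,q)$ whose columns are a basis of $Z_\nu$ on a dense open set. Since $Z_\nu$ varies continuously over the regular directions, this dense set suffices to span $Z$ and $V_0$.

Let $\mathcal R\subset\mathbb R[p,q]^\kappa$ be the real span of the rows of $Y$. Equality of row and column rank gives

$$\dim\mathcal R=r,\qquad \dim(\mathcal R+p\mathcal R+q\mathcal R)=\dim V_0 .$$

Translating $p$ and $q$ preserves these identities, so we may assume that $Y(0,0)$ has rank $\kappa$.

Order the terms $p^aq^be_i$ first by $a+b$, then by $a$, then by $i$. The *initial term* of a nonzero polynomial vector is its smallest term. The number of initial terms occurring in a subspace equals its dimension, and multiplication by $p$ or $q$ respects the order.

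Let $\Lambda_i$ be the set of exponents of initial terms of $\mathcal R$ in position $i$. Then $\sum_i|\Lambda_i|=r$. Each $\Lambda_i$ contains $(0,0)$, because the rows of $Y(0,0)$ span $\mathbb R^\kappa$. By Lemma 2 and the subadditivity of $t$,

$$\dim V_0\ge\sum_{i=1}^\kappa|\Lambda_i^+|\ge r+\sum_{i=1}^\kappa t(|\Lambda_i|)+\kappa\ge r+t(r)+\kappa .$$

This proves (4).

All rows of matrices in $V_0$ lie in $Z$, while $m$ independent elements of $QA$ have $3m$ independent rows. Hence $\dim(QA\cap V_0)\le\lfloor r/3\rfloor$. Therefore

$$|J_f|\ge\rho=\dim\bar V-\kappa\ge K+\dim V_0-\lfloor r/3\rfloor-\kappa\ge K+\varphi(r).\qquad∎$$

The bound is attained for every dictionary.

**Theorem 3.** *Let $1\le r\le3K$ and $K'=K+\varphi(r)$. Generically there is a $(K',L')$-fit, with $L'\le K'\binom LK$, in which $\hat M_f=M_f$ and $\hat S_f=S_f+\nu_fz_f^T$. Frames with the same true support have the same fitted support, and the errors $z_f$ of any $r$ such frames are linearly independent.*

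*Proof.* We give each true support its own atoms, so it suffices to treat $I=\{1,\dots,K\}$.

Let $y(p,q)\in\mathbb R^r$ list the first $r$ monomials of the sequence $1,p,q,p^2,pq,q^2,\dots$, and let $v(p,q)=(p,q,1)^T$. With $t=t(r)$, the list contains all monomials of degree below $t-1$ and $j\ge1$ monomials of degree $t-1$. The entries of $vy^T$ therefore comprise all monomials of degree below $t$ and $j+1$ of degree $t$. Their number is $r+t+1$.

Choose $r$ points $(p_i,q_i)$, no three collinear, whose vectors $y_i$ form a basis of $\mathbb R^r$. Let $m=\lfloor r/3\rfloor$. Define a linear map $\Theta:\mathbb R^r\to\mathbb R^P$ as follows. For $k\le m$, it sends $y_{3k-2},y_{3k-1},y_{3k}$ to the three rows of

$$[v_{3k-2}\ \ v_{3k-1}\ \ v_{3k}]^{-1}B_k .$$

It sends any remaining $y_i$ to distinct rows of $B_{m+1}$.

The map $\Theta$ is injective. So the span $V_0$ of the matrices $D(p,q)=v\,(\Theta y)^T$ has dimension $r+t+1$. It contains $B_k=\sum_{i=3k-2}^{3k}D(p_i,q_i)$ for every $k\le m$. Hence $\dim(A_I+V_0)\le K'+1$.

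Choose a linear functional $\lambda$ on $A_I+V_0$ that vanishes identically on neither summand. Take a basis of $\ker\lambda$ as the fitted atoms. For $\nu_f\propto v(p_f,q_f)$, put $D_f=D(p_f,q_f)$ and

$$\hat S_f=S_f-\frac{\lambda(S_f)}{\lambda(D_f)}D_f\in\ker\lambda .$$

Generically $(p_f,q_f)$ exists and both values of $\lambda$ are nonzero. Since $M_fD_f=0$, the image is unchanged. The error $z_f$ is a nonzero multiple of $\Theta y(p_f,q_f)$, and any $r$ such vectors are generically independent. ∎

The rows of all these atoms lie in the row space of the true atoms, so centered data receive a centered fit.

Together, Theorems 2 and 3 show that for a surplus of $d<K$ atoms, the worst-case dimension of the depth errors on one fitted support is exactly

$$\max\{r:\varphi(r)\le d\}=\tfrac32d-\Theta(\sqrt d).$$

## 6. Loss of Depth

Call a shape *flat* if its rank is at most two. For a centered shape, this means that its points are coplanar. Let $[\nu]_\times$ denote the matrix of the cross product with $\nu$.

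**Theorem 4.** *Every structure of the form (1) has a $(3K,3L)$-fit in which all shapes are flat. Generically, every $(K',L')$-fit with $K'<3K$ has at most $3PL'$ frames with flat shapes.*

*Proof.* Put

$$\hat M_f=M_f[\nu_f]_\times^T,\qquad \hat S_f=[\nu_f]_\times S_f=\sum_{j\in I_f}\sum_{i=1}^3c_{fj}\,\nu_{fi}\,[e_i]_\times B_j . \tag{5}$$

Since $[\nu]_\times^T[\nu]_\times=I_3-\nu\nu^T$, the matrix $\hat M_f$ is a camera and $\hat M_f\hat S_f=W_f$. The shape is flat because $\nu_f^T\hat S_f=0$. It uses $3K$ of the $3L$ atoms $[e_i]_\times B_j$.

For the converse, fix a support $I$ and a subspace $V$. Suppose that for all $(c,M)$ in a nonempty open product set, $MS(c)$ is a view of a flat shape $T\in V$. For $c\ne0$ the image has rank two, so it has the same row space as $T$. Hence $T=GS(c)$ for a $3\times3$ matrix $G$ with kernel $\mathbb R\nu(M)$.

The linear space $\mathcal G_c=\{G:GS(c)\in V\}$ thus contains rank-two matrices with a two-dimensional family of kernels. Scaling does not change a kernel, so $\dim\mathcal G_c\ge3$. For $K$ independent codes, the spaces $\mathcal G_cS(c)$ are independent by the block spark condition. Therefore $\dim V\ge3K$.

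So when $K'<3K$, the pairs $(c,M)$ that a given fitted dictionary explains by a flat shape form a semialgebraic set with empty interior. Apply Lemma 1 with $\theta=(\hat B_j)$, for each $L'$. ∎

**Approximately sparse structures:** Multiplication by $[\nu_f]_\times$ does not increase the Frobenius norm. If $S_f$ is within $\delta$ of a $k$-sparse shape, its flat counterpart is therefore within $\delta$ of a $3k$-sparse shape. Thus a power-law bound on the approximation error holds for the flat structure with the same exponent. Such a decay rate alone cannot determine depth.

**Failure before $3K$:** Depth can already be lost at a smaller budget, with shapes that are not required to be flat.

**Proposition 1.** *For $K'=\lceil8K/3\rceil$ there is a fit, with $L'\le K'\binom LK$ and the cameras of (5), whose depths $\nu_f^T\hat S_f$ depend only on the support and code of frame $f$, and not on its camera.*

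*Proof.* Split each support into $\lfloor K/3\rfloor$ triples and at most two leftover atoms. For a triple, labelled $B_1,B_2,B_3$, let $-w_j^T$ be row $j$ of $\sum_i[e_i]_\times B_i$. For a leftover atom let $w_j=0$. Define

$$T_{ij}=[e_i]_\times B_j+e_iw_j^T .$$

Each triple satisfies $T_{11}+T_{22}+T_{33}=0$. So the $T_{ij}$ span at most $3K-\lfloor K/3\rfloor=K'$ dimensions. The shape

$$\hat S_f=\sum_{i,j}\nu_{fi}c_{fj}T_{ij}=[\nu_f]_\times S_f+\nu_f\sum_jc_{fj}w_j^T$$

has the image $W_f$, because $\hat M_f\nu_f=0$. Its depths are $\sum_jc_{fj}w_j^T$. ∎

## 7. Conclusion

Overestimating the sparsity level damages a reconstruction in stages. False depths first appear at $K+2$ atoms, inconsistent cameras on one fitted support at $2K$, and flat explanations at $3K$. Below $2K$, the function $\varphi$ gives the exact cost of a depth error, and the fitted atoms reveal the subspace in which it must lie.

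The uniqueness results concern exact fits to generic, noise-free views. We have not optimized the number $3PL'$ of exceptional frames, and we have not determined the worst depth error for $2K\le K'<\lceil8K/3\rceil$.

## Supplementary Material

Here we prove Theorem 1. The idea is to examine a fitted shape along a direction lying in the fitted image plane. That coordinate is observed, so the free depths cannot affect it.

**Preparation:** We begin with two dimension bounds.

**Lemma 3.** *If the viewing directions of a semialgebraic set of cameras form a set of dimension $k\ge1$, then the cameras span a linear space of dimension at least $k+2$.*

*Proof.* Their positive multiples form a set of dimension at least $k+1$. If the span had dimension at most $k+1$, this set would have interior in it. The equations $|m_1|^2=|m_2|^2$ and $m_1\cdot m_2=0$ on the two rows would then hold throughout the span.

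With $\mu=m_1+im_2$, these equations read $\mu^T\mu=0$. By polarization, the vectors $\mu$ span a totally isotropic subspace of $\mathbb C^3$. Such a subspace has dimension at most one. All the cameras would then have the same kernel, contrary to $k\ge1$. ∎

The next lemma is an elementary Freiman-type bound for products of function spaces; see [2] for that subject.

**Lemma 4.** *Let $\mathcal C$ be the space of linear forms on $\mathbb R^K$, with $K\ge2$. Let $\mathcal U$ be a space of analytic functions on a connected open subset of $\mathbb R^K$, with $\dim\mathcal U\ge3$. Then the span $\mathcal{CU}$ of their products has dimension at least $2K$.*

*Proof.* Suppose not, and take independent $u_1,u_2,u_3\in\mathcal U$. The spaces $\mathcal Cu_1$ and $\mathcal Cu_2$ meet nontrivially, so $\ell_2u_1=\ell_1u_2$ for independent $\ell_1,\ell_2\in\mathcal C$. Dividing $\mathcal U$ by $u_1/\ell_1$ in the field of fractions, we may assume $u_1=\ell_1$ and $u_2=\ell_2$.

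Now $\mathcal C\ell_1+\mathcal C\ell_2$ has dimension $2K-1$, so it equals $\mathcal{CU}$. Thus $\ell_1u_3$ and $\ell_2u_3$ are quadratic forms, and unique factorization shows that $u_3$ is a linear form. Then $u_3^2\in\mathcal C\ell_1+\mathcal C\ell_2$. So $u_3$ vanishes wherever $\ell_1$ and $\ell_2$ do, and lies in their span. This contradicts independence. ∎

**Lemma 5.** *Fix a support $I$ and a subspace $V$ with $\dim V<2K$. Let $N(c,M)$ be an analytic semialgebraic map from a nonempty open subset of $\mathbb R^K\times\mathbb M$ to $\mathbb M$ such that*

$$MS(c)\in N(c,M)\,V .$$

*Then $N(c,M)=MQ^T$ on some nonempty open subset, for a constant $Q\in O(3)$.*

*Proof.* Multiply all shapes on the right by a right inverse of the stacked atoms of $I$. This does not increase $\dim V$, so we may assume $S(c)=c^T\otimes I_3$. Shrink the domain to a product $\Omega_1\times\Omega_2$ of connected open semialgebraic sets with $0\notin\Omega_1$. Write $n(c,M)=\nu(N(c,M))$.

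For a unit vector $e\in\mathbb R^3$ define

$$H(c,e)=\{b\in\mathbb R^3:c^T\otimes b^T\in e^TV\}.$$

If $e\perp n(c,M)$, then $e^T=e^TN^TN$. The hypothesis therefore gives

$$M^TN(c,M)\,e\in H(c,e). \tag{6}$$

For linearly independent codes $c_1,\dots,c_k$ we also have

$$\sum_{i=1}^k\dim H(c_i,e)\le\dim V<2K. \tag{7}$$

*Step 1: $n$ depends on $M$.* Suppose that $n$ is a function of $c$ alone. Fix $c$ and a camera $N_0$ with direction $n(c)$. Then $N_0=g(M)N(c,M)$ for some $g(M)\in SO(2)$. Hence $N_0V\supseteq c^T\otimes\mathcal L$, where

$$\mathcal L=\operatorname{span}\{g(M)M:M\in\Omega_2\}.$$

Lemma 3 gives $\dim\mathcal L\ge4$. Thus $2K>4$, so $K\ge3$.

We claim that $\mathcal L^Tu=\mathbb R^3$ for all $u\in\mathbb R^2$ outside at most two lines. Otherwise there are three matrices $u_iw_i^T\ne0$ in $\mathcal L^\perp$, with the $u_i$ pairwise nonparallel. Since $\dim\mathcal L^\perp\le2$, the third is a combination of the first two, with both coefficients nonzero. It has rank one, so $w_1$ and $w_2$ are parallel. Then $\mathcal Lw_1=0$, which makes every $\nu(M)$ parallel to $w_1$. This is impossible on an open set of cameras.

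Taking $e=N_0^Tu$, we find for each $c$ a curve of unit vectors $e$ with $H(c,e)=\mathbb R^3$. The semialgebraic set of such pairs $(c,e)$ has dimension at least $K+1$. Some fibre over the sphere therefore has dimension at least $K-1$, and contains $K-1$ independent codes. By (7), $3(K-1)<2K$. This contradicts $K\ge3$.

*Step 2: each code has a single orthogonal matrix.* By Step 1 and analyticity, $n(c,\cdot)$ is nonconstant for $c$ in a dense open set. By (7), for each $e$ the codes with $\dim H(c,e)\ge2$ lie in a hyperplane. So these pairs $(c,e)$ form a set of dimension at most $K+1$. After shrinking $\Omega_1$, every $c\in\Omega_1$ has nonconstant $n(c,\cdot)$, and

$$\Gamma=\{e:\dim H(c,e)\ge2\}$$

has dimension at most one.

Fix such a $c$ and omit it from the notation. The map $\Phi_M=M^TN(M)$ takes $n(M)^\perp$ isometrically onto $\nu(M)^\perp$. By (6), any unit vector $e\notin\Gamma$ perpendicular to both $n(M_1)$ and $n(M_2)$ satisfies

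$$\Phi_{M_1}e=\pm\Phi_{M_2}e. \tag{8}$$

Only finitely many great circles meet $\Gamma$ in an infinite set. Hence, apart from finitely many values of $n$, equation (8) shows that $n(M)$ determines $\nu(M)$ up to sign. The excluded values are taken on a nowhere dense set, because $n$ is analytic and nonconstant. The remaining directions $\nu(M)$ form a two-dimensional set, so the image of $n$ is two-dimensional.

Thus $n$ is a submersion on some open set $U\subseteq\Omega_2$. Shrink $U$ so that $\|\Phi_{M_1}-\Phi_{M_2}\|<2$ on it, in operator norm. The sign in (8) is then positive.

We now use the common-lines argument of electron microscopy [14]. For almost all $M_1,\dots,M_4\in U$, any three of the directions $n_i=n(M_i)$ are independent, and the unit vectors $e_{ij}\propto n_i\times n_j$ avoid $\Gamma$. Write $\Phi_i=\Phi_{M_i}$, and define a linear map $G$ on the basis $e_{12},e_{13},e_{23}$ by

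$$Ge_{ij}=\Phi_ie_{ij}=\Phi_je_{ij}.$$

It agrees with the isometry $\Phi_i$ on $n_i^\perp$ for $i\le3$. Each pair of basis vectors lies in one of these planes, so $G$ is orthogonal.

By (8), $G$ also agrees with $\Phi_4$ on $e_{14}$ and $e_{24}$, which span $n_4^\perp$. This says that $N(M_4)=M_4G$. Fixing $M_1,M_2,M_3$ by Fubini's theorem, we obtain this identity for almost all $M_4\in U$, and then on all of $\Omega_2$ by analyticity.

We have shown that $N(c,M)=MQ(c)^T$ with $Q(c)\in O(3)$. The map $Q$ is analytic and semialgebraic, because it is determined linearly by the values of $N$ at two fixed cameras with independent viewing directions.

*Step 3: $Q$ is constant.* For each $N$ in the open set $\Omega_2Q(c)^T$ we have $N(c^T\otimes Q(c))\in NV$. By (2), $c^T\otimes Q(c)\in\bar V$. For every regular $N_0$ it follows that

$$\dim\operatorname{span}\{c^T\otimes N_0Q(c):c\in\Omega_1\}\le\dim N_0V<2K. \tag{9}$$

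Suppose $Q$ is nonconstant. The vectors $v$ for which $Q(c)^Tv$ is constant form a proper subspace. Choose a regular $N_0$ whose direction lies outside it. The cameras $N_0Q(c)$ then have a nonconstant viewing direction. By Lemma 3, their entries span a function space $\mathcal U$ of dimension at least three. By equality of row and column rank, the left side of (9) is $\dim\mathcal{CU}$. This contradicts Lemma 4. ∎

**Proof of Theorem 1:** Fix $I$ and $V$ with $\dim V<2K$. Call $(c,M)$ *good* for $(I,V)$ if every camera $N$ with $MS(c)\in NV$ is regular and has the form

$$N=MQ^T,\qquad Q\in O(3),\qquad QA_I\subseteq\bar V .$$

This condition is semialgebraic, jointly in $(c,M)$ and a list of atoms spanning $V$.

The pairs that are not good form a set with empty interior. Otherwise we could select an offending camera $N(c,M)$, semialgebraically and analytically, on an open set. By Lemma 5 it equals $MQ^T$ on a smaller open product set. There $NQS(c)=MS(c)\in NV$. So (2) gives $QS(c)\in\bar V$ for an open set of codes, and hence $QA_I\subseteq\bar V$. Finally, $MQ^T$ is regular for a dense set of $M$. For those $M$ the selected camera does not offend, a contradiction.

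Apply Lemma 1 with $\theta=(\hat B_j)\in\mathbb R^{3PL'}$. Let $\mathcal B_f$ consist of the $(\theta,c,M)$ for which $(c,M)$ fails to be good for $(I_f,V_J)$, for some $J$ with $|J|<2K$. Take the union of the resulting null sets over all $L'$. Outside this union, every fit has a set $E$ of at most $3PL'$ frames such that all other frames are good.

For $f\notin E$, the camera $\hat M_f$ is regular for $V_{J_f}$ and equals $M_fQ_f^T$, where $Q_fA_{I_f}\subseteq\bar V_{J_f}$. The matrix $\hat S_f-Q_fS_f$ lies in $\bar V_{J_f}$ and is annihilated by $\hat M_f$. It therefore equals $Q_f\nu_fz_f^T$ for some $z_f\in Z(V_{J_f})$.

It remains to compare frames $f,g\notin E$ with $|J_f\cup J_g|<2K$. Let $N$ be regular for both $V_{J_f}$ and $V_{J_g}$. Then $NQ_fA_{I_f}$ and $NQ_gA_{I_g}$ are $K$-dimensional subspaces of $NV_{J_f\cup J_g}$, whose dimension is less than $2K$. They share a nonzero element:

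$$\sum_{j\in I_f}a_jNQ_fB_j=\sum_{j\in I_g}b_jNQ_gB_j .$$

Extend $a$ and $b$ by zero. The block spark condition gives $a_jNQ_f=b_jNQ_g$ for every $j$. Some $a_j$ is nonzero, and both $NQ_f$ and $NQ_g$ are cameras, so $NQ_f=\pm NQ_g$. This holds for a dense open set of $N$, and hence $Q_f=\pm Q_g$.

In particular, frames with the same fitted support $J$ share one matrix $Q_J$ up to sign. Writing $Q_f=\epsilon_fQ_{J_f}$ gives (3). ∎
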